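\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsR}{\epsilon_R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Complexity analysis of least squares constrained by\\
Burgers' equation: universality and lower bounds}
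\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares problems constrained by a partial differential equation (PDE) are
often solved in reduced form, and the number of PDE solves this takes can be
bounded in the worst case. Such bounds treat the reduced objective as a generic
smooth function, while the known lower bounds rely on functions unrelated to any
PDE. One may therefore hope that a genuine PDE and a tracking objective make the
problem easier.

In this paper, we show that this hope fails for a basic benchmark, the
distributed control of the one-dimensional viscous Burgers equation. We fix the
viscosity, the regularization parameter, the horizon and the initial state. By
the choice of the source term and the desired state alone, and up to an additive
constant, the tracking term can approximate any smooth function of finitely many
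linear measurements of the control, together with its derivatives. Its uniform
limits on a ball are exactly the weakly continuous functions. We deduce that
finding a gradient of norm $\epsilon$ requires $\Omega(\epsilon^{-2})$
finite-precision evaluations, even when states and Gauss-Newton matrices are
free. We also prove that computing an approximate stationary point from explicit
data is CLS-hard. The formula behind these results yields upper bounds that are
polynomial in the inverse viscosity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many control and estimation problems, one looks for an input to a PDE whose
solution is close to a desired state in the least-squares sense. Eliminating the
state leaves an unconstrained problem in which every objective or gradient
evaluation involves a PDE solve. The control of Burgers' equation has long been
the model nonlinear problem of this
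kind~\cite{TroltzschVolkwein,Volkwein}.

Worst-case complexity~\cite{CGTbook} offers a way to count these solves. Onwunta
and Royer~\cite{OnwuntaRoyer} analyzed gradient and Gauss-Newton methods for
implicitly constrained least squares, using the stopping test of Cartis, Gould
and Toint~\cite{CGT2013}. They obtained a bound of
$\cO(\log(\epsR^{-1})\epsg^{-2})$ solves and tested their methods on Burgers'
equation. Their motivating question was whether the structure of such problems
can be turned into an algorithmic advantage. Existing lower bounds do not settle
it. Those of Carmon et al.~\cite{CDHS}, and their recent counterparts for
Gauss-Newton methods~\cite{YudinGasnikov}, use functions designed coordinate by
coordinate. The computation of stationary points is known to be complete for the
class CLS when the objective is given by a circuit or is a constrained
quadratic~\cite{FGHS22,FGHS24,GhoshHollender}. A tracking problem for a fixed PDE
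appears far more rigid, since its data only shift the residual and the right-hand
side of the equation.

Meanwhile, little is known about the shape of the reduced objective beyond its
possible nonconvexity. Pighin~\cite{Pighin} constructed semilinear elliptic
tracking problems with two global minimizers, and Christof and
Hafemeyer~\cite{ChristofHafemeyer} showed that nonuniqueness occurs for a large
class of nonlinear state equations. We are not aware of any description of the
reduced objectives generated by a fixed nonlinear PDE, nor of any complexity
lower bound for finding their stationary points.

In this paper, we provide both for Burgers' equation. Our main result,
Theorem~\ref{th:univ}, shows that the tracking term is \emph{universal}: apart
from an additive constant, it can imitate any smooth function of finitely many
linear measurements of the control. Weak continuity is the only property that
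survives in the limit (Corollary~\ref{co:closure}). Two lower bounds follow. The
optimal evaluation bounds of nonconvex optimization remain sharp on this single
PDE, even for methods that use exact Gauss-Newton matrices
(Theorem~\ref{th:oracle}). Moreover, an algorithm that reads the data, and may
thus exploit any structure at all, cannot satisfy the stopping test
of~\cite{OnwuntaRoyer} in polynomial time unless every problem in CLS can be
solved in polynomial time (Theorem~\ref{th:cls}). On the positive side, we verify
the assumptions of~\cite{OnwuntaRoyer} for this problem, with explicit constants
and without smallness conditions (Theorem~\ref{th:upper}).

Our tools are the Cole-Hopf transformation~\cite{Cole,Hopf} and the Feynman-Kac
formula, whose combination is classical in Burgers turbulence~\cite{BecKhanin}.
The way we rewrite the energy of the state is in the spirit of hidden convexity
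arguments~\cite{Brenier}. We use the equation as a network with log-sum-exp
layers. Differences of such functions are known to be universal approximators
when their weights are free~\cite{CGP}, whereas ours are dictated by a
one-dimensional heat kernel. Realization theorems also exist for the
\emph{dynamics} of parabolic equations whose nonlinearity may be
chosen~\cite{Polacik}.

The paper proceeds as follows. Section~\ref{sec:setup} states the problem,
derives a formula for the reduced objective, and describes three elementary
source terms. Section~\ref{sec:wcc} contains the upper bound, the universality
theorem and the lower bounds. Section~\ref{sec:illus} gives two illustrations,
and Section~\ref{sec:conc} discusses the scope of the results.

\section{Least-squares optimization with Burgers' equation}
\label{sec:setup}

Throughout, $\nu,\omega,T>0$ and $y_0\in L^2(0,1)$ are fixed. We set
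$Q=(0,T)\times(0,1)$ and $\cU=L^2(Q)$, with norm $\|\cdot\|$, inner product
$\ip{\cdot}{\cdot}$ and closed balls $\cB_\rho$ centered at $0$. Given a source
term $f\in\cU$ and a desired state $z\in\cU$, we consider
\begin{equation}
\label{eq:pb}
\left\{
\begin{array}{ll}
\min_{y,u} & \frac12\|y-z\|^2+\frac{\omega}{2}\|u\|^2\\[1mm]
\mbox{subject to} & y_t+yy_x-\nu y_{xx}=f+u \quad\mbox{in } Q,\\
& y(t,0)=y(t,1)=0,\quad y(0,\cdot)=y_0.
\end{array}
\right.
\end{equation}
We use the following standard facts~\cite{TroltzschVolkwein,Volkwein}. For every
$u\in\cU$, the constraint has a unique weak solution
$y(u)\in C([0,T];L^2)\cap L^2(0,T;H^1_0)$, which depends smoothly on $(u,f,y_0)$.
Weakly convergent controls give states that converge strongly in $L^2(Q)$.
Finally, testing the equation with $y$ gives
\begin{equation}
\label{eq:energy}
\|y(t)\|_{L^2}\le\|y_0\|_{L^2}+\int_0^t\|(f+u)(s)\|_{L^2}\,ds.
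\end{equation}

The reduced residual is $\hat R(u)=(y(u)-z,\sqrt\omega\,u)$, its Jacobian is
$\hat G(u)$, and the reduced objective is $\hat J=\frac12\|\hat R\|^2$. The
stopping test of~\cite{CGT2013,OnwuntaRoyer} reads
\begin{equation}
\label{eq:test}
\|\hat R(u)\|\le\epsR\qquad\mbox{or}\qquad
\|\nabla\hat J(u)\|\le\epsg\|\hat R(u)\|.
\end{equation}

\subsection{A formula for the reduced objective}
\label{subsec:formula}

Write $\cI v(t,x)=\int_0^xv(t,x')\,dx'$. Let $\psi>0$ solve
$\psi_t=\nu\psi_{xx}-\frac1{2\nu}\cI(f+u)\psi$ with homogeneous Neumann
conditions and $\psi(0,\cdot)=\exp(-\cI y_0/(2\nu))$. The function $h_u=\log\psi$
satisfies the Cole-Hopf relations
\begin{equation}
\label{eq:hj}
y(u)=-2\nu\,\partial_xh_u,\qquad
\partial_th_u=\nu\,\partial_{xx}h_u+\nu(\partial_xh_u)^2-\tfrac1{2\nu}\cI(f+u).
\end{equation}
Let $X$ be the diffusion with generator $\nu\partial_{xx}$, started at $x$ and
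reflected at $0$ and $1$. For $s\le t$, the Feynman-Kac formula gives
\begin{equation}
\label{eq:fk}
e^{h_u(t,x)}=\E\exp\Big(h_u(s,X_{t-s})
-\frac1{2\nu}\int_0^{t-s}\cI(f+u)(t-t',X_{t'})\,dt'\Big).
\end{equation}
These identities are classical for smooth, compactly supported data. Since
$|\cI v(t,x)|\le\|v(t)\|_{L^1}$, formula~\eqref{eq:fk} shows that $h_u$ converges
uniformly when the data converge in $L^2$. Hence~\eqref{eq:fk}, the first
relation in~\eqref{eq:hj} and the integral estimates below extend to all data by
density.

We extend $z(t,\cdot)$ by zero outside $(0,1)$ and let $z_x(t,dx)$ be its
distributional derivative. We set $V(z)=\int_0^T|z_x(t,\cdot)|([0,1])\,dt$. When
this quantity is finite, the measures $z_x(t,\cdot)$ have total mass zero.

\begin{lemma}
\label{le:formula}
If $V(z)<\infty$, there is a constant $C$ such that, for all $u\in\cU$,
\begin{equation}
\label{eq:formula}
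\hat J(u)=C+\frac\omega2\|u\|^2+\ip{1-x}{u}+2\nu\int_0^1h_u(T,x)\,dx
-2\nu\int_0^T\!\!\int_{[0,1]}h_u(t,x)\,z_x(t,dx)\,dt.
\end{equation}
For every $(t,x)$, the function $u\mapsto2\nu h_u(t,x)$ is convex and its Hessian
has norm at most $T/(8\nu)$. Its derivative of any order $j\ge1$ is bounded on
$\cU$ by a constant that depends only on $j$, $\nu$ and $T$.
\end{lemma}

\begin{proof}
Integrating the second equation in~\eqref{eq:hj} over $Q$ and using the Neumann
conditions, we obtain
\[
\tfrac12\|y\|^2=2\nu\int_0^1\big(h_u(T,x)-h_u(0,x)\big)dx+\ip{1-x}{f+u}.
\]
Integrating by parts in $-\ip{z}{y}=2\nu\ip{z}{\partial_xh_u}$ then
gives~\eqref{eq:formula}.

By~\eqref{eq:fk} with $s=0$, the value $h_u(t,x)$ is the logarithm of the
integral of $\exp(-\ip{\xi}{u}/(2\nu))$ against a positive measure on paths that
does not depend on $u$. Here $\xi$ is the indicator function of
$\{(s,x'):s<t,\ x'<X_{t-s}\}$. The $j$th derivative of $h_u(t,x)$ in a direction
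$v$ is therefore the $j$th cumulant of $-\ip{\xi}{v}/(2\nu)$ under some
probability measure. This variable lies in an interval that contains $0$ and has
length $\|v\|_{L^1}/(2\nu)\le\sqrt T\|v\|/(2\nu)$. Its variance is thus between
$0$ and $T\|v\|^2/(16\nu^2)$, and its other cumulants are bounded as claimed.
\end{proof}

\subsection{Three elementary source terms}
\label{subsec:blocks}

The substitution $y(t,x)=2\nu\tilde y(2\nu t,x)$,
$u(t,x)=4\nu^2\tilde u(2\nu t,x)$ turns~\eqref{eq:pb} into a problem of the same
form with viscosity $\frac12$. It changes $T$, $\omega$ and $y_0$, and it
multiplies the objective and the norms by constants. \emph{We therefore take
$\nu=\frac12$ in all constructions.} The process $X$ is then obtained by folding
$x+B$ into $[0,1]$, where $B$ is a standard Brownian motion. In particular,
$|X_t-x|\le|B_t|$. We will use the bounds
\begin{equation}
\label{eq:bm}
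\Prob\big(\sup\nolimits_{[0,t]}|B|\ge r\big)\le2e^{-r^2/(2t)},\qquad
\Prob\big(\sup\nolimits_{[0,t]}|B|<r\big)\ge e^{-\pi^2t/(8r^2)}.
\end{equation}

The source term will be built forward in time, in stages. Each stage starts from
the following situation.

\begin{assumption}
\label{as:stage}
Numbers $\rho\ge1$ and $\delta\in(0,1)$ are given, $f$ has been chosen on
$(0,s)$, and
$Y\ge\|y_0\|_{L^2}+\int_0^s\|f(t)\|_{L^2}dt+\rho\sqrt T$. Nodes $x_1<\dots<x_N$
are given in $[2r_0,1-2r_0]$, at mutual distance at least $2r_0>0$.
\end{assumption}

By~\eqref{eq:energy}, \eqref{eq:hj} and the Cauchy-Schwarz inequality, every
$u\in\cB_\rho$ then satisfies
\begin{equation}
\label{eq:holder}
|h_u(s,x)-h_u(s,x')|\le Y|x-x'|^{1/2},\qquad
\int_I\sup_x|\cI u(t,x)|\,dt\le\rho|I|^{1/2}
\end{equation}
for all $x,x'$ and every time interval $I$. In the next three lemmas, the
estimates hold for all $u\in\cB_\rho$, and $a=b\pm\delta$ means $|a-b|\le\delta$.
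A parameter is \emph{polynomially large} in some quantities if it is at least
$(2+\Sigma)^C$, where $\Sigma$ is their sum and $C$ is a suitable constant that
depends only on $T$. It is \emph{polynomially small} if its inverse is
polynomially large.

\begin{lemma}[Impulse]
\label{le:impulse}
Let Assumption~\ref{as:stage} hold, and let $W$ be $K$-Lipschitz on $[0,1]$. If
$\sigma$ is polynomially small in $(Y,K,1/\delta)$ and $f=W'/\sigma$ on
$(s,s+\sigma)$, then
\[
h_u(t,x)=h_u(s,x)-\tfrac{t-s}{\sigma}\big(W(x)-W(0)\big)\pm\delta
\qquad\mbox{for } t\in[s,s+\sigma],\ x\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $S=\sup_{[0,\sigma]}|X-x|\le1$. By~\eqref{eq:holder}, the exponent
in~\eqref{eq:fk} differs from the claimed value by at most
$(Y+K)\sqrt S+\rho\sqrt\sigma$. Using Jensen's inequality for the lower bound, we
see that the error is at most $\rho\sqrt\sigma+\log\E e^{(Y+K)\sqrt S}$.
Splitting at $S=\sigma^{1/4}$ and using~\eqref{eq:bm} gives
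\[
\E e^{(Y+K)\sqrt S}\le e^{(Y+K)\sigma^{1/8}}+2e^{Y+K-1/(2\sqrt\sigma)},
\]
and the result follows.
\end{proof}

An impulse with $W=0$ will be called a \emph{pause}. Our second source term makes
each node record the integral of the control on its left.

\begin{lemma}[Trap]
\label{le:trap}
Let Assumption~\ref{as:stage} hold. Let $r$ be polynomially small in
$(Y,1/r_0,1/\delta)$, let $K$ be polynomially large in $1/r$, and set
$W(x)=K\max\{0,\min_i|x-x_i|-r\}$. If $t\in(s,T]$ and $f=W'$ on $(s,t)$, then
\[
h_u(t,x_i)=c+h_u(s,x_i)-\int_s^t\cI u(t',x_i)\,dt'\pm\delta,
\]
where $c$ depends neither on $i$ nor on $u$.
\end{lemma}

\begin{proof}
Start $X$ at $x_i$. By~\eqref{eq:fk},
\[
h_u(t,x_i)=(t-s)W(0)+h_u(s,x_i)-\int_s^t\cI u(t',x_i)\,dt'
+\log\E\big[e^{\Xi-\int_0^{t-s}W(X)}\big],
\]
where $\Xi$ is the change in the terms involving $h_u$ and $\cI u$ when $x_i$ is
replaced by the path. We always have $|\Xi|\le2Y$. Let $\mathcal A$ be the event
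that $|B|<3r$ on $[0,t-s]$, where $3r\le r_0$. On $\mathcal A$, the region
between the path and the line $x=x_i$ has area at most $3rT$, so that
$|\Xi|\le2Y\sqrt{3r}\le\delta/2$. Moreover $W(X)=K\max\{0,|B|-r\}$ on
$\mathcal A$. Hence $Z=\E[e^{-\int W(X)}1_{\mathcal A}]$ is independent of $i$
and $u$, and $Z\ge e^{-\pi^2T/(8r^2)}$ by~\eqref{eq:bm}.

Outside $\mathcal A$, there are two cases. Suppose first that $B$ oscillates by
less than $r$ on every subinterval of $[0,T]$ of length at most $K^{-1/2}$. Then
$|B|\in[2r,3r]$ during a time $K^{-1/2}$ before it first reaches $3r$, and
$\int W(X)\ge r\sqrt K$. For the opposite case, we apply~\eqref{eq:bm} with
radius $r/2$ on the intervals $[jK^{-1/2},(j+2)K^{-1/2}]$. This case thus has
probability at most $2(T\sqrt K+1)e^{-r^2\sqrt K/16}$. The contribution of the
complement of $\mathcal A$, divided by $Z$, is therefore at most
\[
e^{2Y+\pi^2T/(8r^2)}\Big(e^{-r\sqrt K}+2(T\sqrt K+1)e^{-r^2\sqrt K/16}\Big)
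\le\frac\delta2 .
\]
The expectation thus lies between $Ze^{-\delta}$ and $Ze^{\delta}$.
\end{proof}

The third source term applies a log-sum-exp layer to the values held at the
nodes. We write $\bar x=x-\frac12$.

\begin{lemma}[Mixing]
\label{le:mix}
Let Assumption~\ref{as:stage} hold, let $\tau$ be polynomially small in
$(Y,1/r_0,1/\delta)$, and let $b\in\R^N$. Let $K$ be polynomially large in
$(1/\tau,\|b\|_\infty)$ and $\sigma$ polynomially small in $K$. Set
$b_i'=b_i+\bar x_i^2/(2\tau)$ and $W(x)=\min_i(K|x-x_i|-b_i')$. If $f=W'/\sigma$
on $(s,s+\sigma)$ and $f=0$ on $(s+\sigma,t)$, with $t=s+\sigma+\tau$, then
\begin{equation}
\label{eq:mix}
h_u(t,x)=c-\frac{\bar x^2}{2\tau}
+\log\sum_{i=1}^N\exp\Big(h_u(s,x_i)+b_i+\frac{\bar x\,\bar x_i}{\tau}\Big)
\pm\delta
\end{equation}
for all $x\in[2r_0,1-2r_0]$, where $c$ depends neither on $x$ nor on $u$.
\end{lemma}

\begin{proof}
Let $g_\tau$ be the centered Gaussian density of variance $\tau$. The transition
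density of $X$ is
$G_\tau(x,x')=\sum_{j\in\mathbb Z}[g_\tau(x-x'+2j)+g_\tau(x+x'+2j)]$. Comparing
exponents shows that, for an absolute constant $C$,
\[
1\le G_\tau(x,x')/g_\tau(x-x')\le1+Ce^{-2r_0^2/\tau}
\qquad\mbox{for } x,x'\in[r_0,1-r_0],\ \tau\le1.
\]
By~\eqref{eq:fk}, \eqref{eq:holder} and Lemma~\ref{le:impulse},
\[
h_u(t,x)=W(0)+\log\int_0^1G_\tau(x,x')\,e^{h_u(s,x')-W(x')}dx'\pm\delta/2.
\]
Let $r=K^{-1/2}$. We have $r\le r_0/2$ and $Kr_0\ge2\|b'\|_\infty$, so that
$W(x')=K|x'-x_i|-b_i'$ when $|x'-x_i|\le r$. This interval contributes
$\frac2Kg_\tau(x-x_i)e^{h_u(s,x_i)+b_i'}$ to the integral, up to a factor whose
logarithm has modulus at most
\[
Y\sqrt r+r/\tau+Ce^{-2r_0^2/\tau}+2e^{-\sqrt K}\le\delta/4.
\]
Outside these $N$ intervals, $W\ge\sqrt K-\|b'\|_\infty$. Since $G_\tau(x,\cdot)$
has integral one, the rest of the integral, divided by the term of index $1$, is
at most $2K\exp(Y+2\|b'\|_\infty+\frac1{2\tau}-\sqrt K)\le\delta/4$. Expanding
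$(x-x_i)^2=(\bar x-\bar x_i)^2$ gives~\eqref{eq:mix}.
\end{proof}

A mixing stage can also \emph{transfer} the values to any other nodes
$x_1'<\dots<x_N'$ in $(0,1)$. To this end, decrease $r_0$ if necessary and take
$b_j=-\beta_j/\tau$, where $\beta_1=0$ and
$\beta_{j+1}-\beta_j=(x_{j+1}-x_j)(\bar x_j'+\bar x_{j+1}')/2$. The sequence
$j\mapsto\bar x_i'\bar x_j-\beta_j$ increases strictly up to $j=i$ and decreases
strictly afterwards. The values $h_u(s,x_j)$ differ by at most $Y$. For $\tau$
small enough, the $i$th term thus dominates the sum in~\eqref{eq:mix} at
$x=x_i'$, and
\begin{equation}
\label{eq:transfer}
h_u(t,x_i')=c_i+h_u(s,x_i)\pm2\delta
\end{equation}
with $c_i$ independent of $u$.

\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{subsec:upper} derives an upper bound from Lemma~\ref{le:formula}.
Section~\ref{subsec:univ} proves the universality theorem, and
Sections~\ref{subsec:oracle} and~\ref{subsec:cls} establish the two lower bounds.

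\subsection{An explicit upper bound}
\label{subsec:upper}

The analysis in~\cite{OnwuntaRoyer} assumes a Lipschitz continuous gradient and
bounded Gauss-Newton matrices. For problem~\eqref{eq:pb}, both can be proved.

\begin{theorem}
\label{th:upper}
Let $\nu>0$ and $V(z)<\infty$. For all $u\in\cU$,
\[
\Big(\omega-\frac{T\,V(z)}{16\nu}\Big)I\preceq\nabla^2\hat J(u)\preceq LI,
\qquad L:=\omega+\frac{T(2+V(z))}{16\nu}.
\]
If $\hat J(u)\le\hat J(u_0)$, then
$\|\hat G(u)\|^2\le M_H:=\omega+2T/\nu+T(\|z\|+\|\hat R(u_0)\|)^2/\nu^2$.
Consequently, the iteration $u_{k+1}=u_k-(H_k+LI)^{-1}\nabla\hat J(u_k)$, with
$H_k=0$ or $H_k=\hat G(u_k)^*\hat G(u_k)$, satisfies~\eqref{eq:test} after at
most
\[
1+(L+M_H)\,\epsg^{-2}\max\big\{0,\log(2\hat J(u_0)\epsR^{-2})\big\}
\]
iterations.
\end{theorem}

\begin{proof}
In~\eqref{eq:formula}, the convex functions $2\nu h_u(t,x)$ carry a total
positive weight $1+V(z)/2$ and a total negative weight $V(z)/2$. This gives the
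Hessian bounds.

Let $\varphi$ be the derivative of $-2\nu h_u$ in a direction $v$, so that
$\varphi_x=Dy(u)v$. It solves $\varphi_t+y\varphi_x-\nu\varphi_{xx}=\cI v$ with
zero initial and Neumann data. The proof of Lemma~\ref{le:formula} gives
$|\varphi|\le\|v\|_{L^1}$. Testing the equation with $\varphi$ yields
$\nu\|\varphi_x\|^2\le\|v\|_{L^1}\|y\|\|\varphi_x\|+\|v\|_{L^1}^2$. Hence
$\|Dy(u)\|^2\le T(2/\nu+\|y\|^2/\nu^2)$, and the bound on $\hat G$ follows.

The last claim uses the argument of~\cite{OnwuntaRoyer}. Each iteration decreases
$\hat J$ by at least $\|\nabla\hat J(u_k)\|^2/(2L+2M_H)$. As long
as~\eqref{eq:test} fails, this exceeds $\epsg^2\hat J(u_k)/(L+M_H)$, while
$\hat J(u_k)>\epsR^2/2$.
\end{proof}

The constants are polynomial in $1/\nu$, whereas Gronwall's lemma leads to
exponential ones. In addition, the problem is strongly convex whenever
$T\,V(z)<16\nu\omega$, however large $f$ and $y_0$ may be.

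\subsection{Universality of the reduced objective}
\label{subsec:univ}

We now show that no such structure remains when $f$ and $z$ are arbitrary. Our
notion of approximation includes a global condition, which will exclude distant
stationary points.

\begin{definition}
\label{de:copy}
The function $\hat J$ is a \emph{$(k,\rho,\delta)$-copy} of $\Phi:\cU\to\R$ if
$\cE=\hat J-\hat J(0)-\Phi+\Phi(0)$ satisfies $\|D^j\cE\|\le\delta$ on $\cB_\rho$
for $0\le j\le k$, and $\|\nabla\cE(u)\|\le\delta(1+\|u\|)$ for all $u\in\cU$.
\end{definition}

We first copy a family of explicit functions. We call \emph{tracks} $N\ge2$ step
functions $\gamma_1<\dots<\gamma_N$ from $[0,T]$ to $(0,1)$. Let $\xi_i$ be the
indicator function of $\{(t,x):x<\gamma_i(t)\}$, and set
\[
\theta_i(u)=-\ip{\xi_i}{u},\quad\Theta=\log\sum_ie^{\theta_i},\quad
p_i=e^{\theta_i-\Theta},\quad g=1-x-\frac1N\sum_i\xi_i.
\]
The vector $p(u)$ lies in the unit simplex, and each derivative of $p$ is bounded
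on $\cU$. For $\mu\in\R$ and a polynomial $P$, we define
\begin{equation}
\label{eq:model}
\Phi_{\mu,P}(u)=\frac\omega2\|u\|^2+\ip gu-\mu\sum_i\log p_i(u)+P(p(u)).
\end{equation}

The next lemma expresses $P$ through the outputs of two mixing stages. Let
$\varpi_1<\dots<\varpi_{N-1}$ be the first primes. For $\eta>0$ and integers
$l\ge0$, set
\[
w_j=\sum_{i=1}^N\varpi_j^{\,i-1}p_i,\qquad
\Lambda_l=\log\Big(1+\eta\sum_{j=1}^{N-1}\varpi_j^{\,l}w_j\Big).
\]

\begin{lemma}
\label{le:poly}
Let $k,d\ge1$ be integers, $\Gamma\ge1$, $\delta\in(0,1)$ and
$n_d=\binom{N-1+d}{d}$. There exist $\eta\in(0,1)$ and $\bar a$ with the
following property. For every $P$ of degree at most $d$ with coefficients in
$[-\Gamma,\Gamma]$, there are numbers $(a_l)_{0\le l<n_d}$ and $c$ such that
$\sum_la_l=1$, $\sum_l|a_l|\le\bar a$, and the derivatives of order $0$ to $k$ of
$\sum_la_l\Lambda_l-P(p)-c$ are bounded by $\delta$ on $\cU$.
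\end{lemma}

\begin{proof}
The Vandermonde matrix with nodes $1,\varpi_1,\dots,\varpi_{N-1}$ is invertible,
so $w_1,\dots,w_{N-1}$ are affine coordinates on the simplex. We can thus write
$P(p)=\sum_{|\alpha|\le d}P_\alpha w^\alpha$. Taylor's formula for the logarithm
gives
\[
\Lambda_l=\sum_{1\le|\alpha|\le d}c_\alpha\eta^{|\alpha|}(\varpi^\alpha)^lw^\alpha
+\varrho_l,\qquad c_\alpha=(-1)^{|\alpha|+1}\frac{(|\alpha|-1)!}{\alpha!}.
\]
The sum $\sum_j\varpi_j^lw_j$ is a linear form in $p$ with coefficients in
$[0,S]$, where $S=N\varpi_{N-1}^{N+n_d}$. By the chain rule, the derivatives of
$\varrho_l$ of order at most $k$ are bounded on $\cU$ by $C\eta^{d+1}S^{d+k+1}$,
with $C=C(k,d,T)$.

By unique factorization, the $n_d$ integers $\varpi^\alpha$ with $|\alpha|\le d$
are distinct. The Vandermonde system
\[
\sum_la_l=1,\qquad
\sum_la_l(\varpi^\alpha)^l=\frac{P_\alpha}{c_\alpha\eta^{|\alpha|}}
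\quad(1\le|\alpha|\le d)
\]
therefore has a unique solution. It satisfies
$\sum_l|a_l|\le\bar a:=C_1\eta^{-d}$, where $C_1$ depends only on $N$, $d$ and
$\Gamma$. We then have $\sum_la_l\Lambda_l-P(p)+P_0=\sum_la_l\varrho_l$, and it
suffices to take $\eta\le\delta/(CC_1S^{d+k+1})$.
\end{proof}

From now on, ``piecewise'' refers to finitely many rectangles in $Q$. A piecewise
affine function is \emph{rational} if its coefficients and the corners of its
rectangles are rational.

\begin{proposition}
\label{pr:real}
Fix tracks, integers $k,d\ge1$, and numbers $\Gamma,\rho\ge1$ and
$\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item There is a piecewise constant $f$ with the following property. For every
$|\mu|\le\Gamma$ and every $P$ as in Lemma~\ref{le:poly}, some piecewise affine
$z$ makes $\hat J$ a $(k,\rho,\delta)$-copy of $\Phi_{\mu,P}$.
\item Suppose that $k=1$, $d=2$ and $\gamma_i\equiv(i-\frac12)/N$. Suppose also
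that $y_0$ is a step function and that all data are rational. Then rational $f$
and $z$ can be computed in time polynomial in $N$ and in the bit size of
$(\Gamma,\rho,\delta,\mu,P)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a uniform estimate.} Apply Lemma~\ref{le:poly} with
$\delta/4$, and let $\tilde\Phi$ be the function~\eqref{eq:model} with $P(p)$
replaced by $\sum_la_l\Lambda_l$. It suffices to build a
$(k,\rho,\delta/2)$-copy of $\tilde\Phi$. With $\mu'=\mu-1/N$, the identities
$\sum_la_l=1$ and $-\sum_i\log p_i=N\Theta-\sum_i\theta_i$ give
\begin{equation}
\label{eq:tilde}
\tilde\Phi=\frac\omega2\|u\|^2+\ip{1-x}u+\mu'\Big(N\theta_1-\sum_i\theta_i\Big)
+\mu'N(\Theta-\theta_1)+\sum_la_l(\Theta+\Lambda_l).
\end{equation}
Our desired state will satisfy $V(z)\le\bar V:=4N(\Gamma+1)+\bar a+1$. Note that
$\bar V$ does not depend on $\rho$.

The functions $\theta_i$, $\Theta$ and $\Theta+\Lambda_l$ are logarithms of
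nonnegative combinations of the $e^{-\ip{\xi_i}u}$. They thus obey the derivative
bounds of Lemma~\ref{le:formula}. Comparing~\eqref{eq:formula}
with~\eqref{eq:tilde}, we see that the derivatives of $\hat J-\tilde\Phi$ of
order $1$ to $k+1$ are bounded on $\cU$ by $C\bar V$, where $C=C(k,T)\ge1$,
whatever $f$ is. We increase $\rho$ so that $C\bar V\le\delta\rho/2$. The global
condition of Definition~\ref{de:copy} then holds outside $\cB_\rho$.

Suppose that $\hat J-\tilde\Phi$ is constant on $\cB_{\rho+1}$ up to an error
$\delta_0\le1$. By the Landau-Kolmogorov inequality on segments of length one,
its derivatives of order $1$ to $k$ are at most
$C'\delta_0^{1/(k+1)}\bar V^{k/(k+1)}$ on $\cB_\rho$, with $C'=C'(k,T)$. It
remains to achieve this for $\delta_0$ equal to a small multiple of
$\delta^{k+1}\bar V^{-k}$.

\emph{Step 2: the source term.} Let $x_i=(i-\frac12)/N$, and split $[0,T]$ into
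$m$ intervals on which the tracks are constant. On each interval, we use a trap
at the nodes $\gamma_i$, followed by a transfer to the positions of the tracks on
the next interval. On the last interval, the transfer is to the nodes $x_i$. A
transfer is omitted if the nodes do not move. The last interval then ends with
\[
\mbox{a pause } I_1,\quad\mbox{a mixing stage},\quad\mbox{a pause } I_2,\quad
\mbox{a mixing stage},\quad\mbox{a pause } I_3,
\]
so that $I_3$ ends at time $T$.

We apply the lemmas of Section~\ref{subsec:blocks} with radius $\rho+1$ and an
accuracy $\delta_1$ to be fixed below, choosing the parameters in chronological
order. A trap increases the bound $Y$ by at most $TK$, whatever its duration, and
an impulse increases it by at most $K$. The durations of the traps can therefore
be chosen last, so as to fill the $m$ intervals. We take every other stage short
enough to fit, and shorter than $\delta_1^2/(\rho+1)^2$. By~\eqref{eq:holder},
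each of them accounts for at most $\delta_1$ in $\ip{\xi_i}u$. Below,
$\cO(\delta_1)$ hides a factor that depends only on $m$, and the letters $c$
denote numbers that do not depend on $u\in\cB_{\rho+1}$.

Lemmas~\ref{le:impulse} and~\ref{le:trap} together with~\eqref{eq:transfer} give
\begin{equation}
\label{eq:read1}
h_u(t,x_i)=c_i+\theta_i+\cO(\delta_1),\qquad t\in I_1.
\end{equation}
In the first mixing stage, we take $b_i=-c_i$. Since log-sum-exp is $1$-Lipschitz
for the maximum norm, \eqref{eq:mix} yields, for $t\in I_2$,
\begin{equation}
\label{eq:read2}
h_u\big(t,\tfrac12+\tau N\lambda\big)=c-\tfrac12\tau N^2\lambda^2
-\tfrac12(N-1)\lambda+\log\sum_ie^{\theta_i+(i-1)\lambda}+\cO(\delta_1).
\end{equation}
We use this formula for finitely many $\lambda$, and take $\tau$ so small that
the corresponding points lie in $[\frac14,\frac34]$. The logarithm
in~\eqref{eq:read2} equals $\Theta$ for $\lambda=0$, and $\Theta+\log w_j$ for
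$\lambda=\log\varpi_j$. It equals $\theta_1\pm\delta_1$ for
$\lambda=-\lambda_*$, where
$\lambda_*=\lceil(\rho+1)\sqrt T+N/\delta_1\rceil$.

The second mixing stage has parameter $\tau'$ and nodes $\frac12$ and
$\frac12+\tau N\log\varpi_j$. We choose its vector $b$ so as to cancel the
explicit terms in~\eqref{eq:read2}, and to add $\log\eta$ at every node except
$\frac12$. Let $x_l''=\frac12+l\tau'/(\tau N)$ for $0\le l<n_d$, with $\tau'$ so
small that $x_l''\le\frac34$. At $x=x_l''$, the term $\bar x\bar x_j/\tau'$
in~\eqref{eq:mix} equals $l\log\varpi_j$. Hence
\begin{equation}
\label{eq:read3}
h_u(t,x_l'')=c_l''+\Theta+\Lambda_l+\cO(\delta_1),\qquad t\in I_3.
\end{equation}
This defines $f$, which is independent of $\mu$ and $P$.

\emph{Step 3: the desired state.} Let $[x]$ denote the Dirac mass at $x$. The
measures
\[
\mathfrak m_1=\mu'\Big(N[x_1]-\sum_i[x_i]\Big),\quad
\mathfrak m_2=\mu'N\big([\tfrac12]-[\tfrac12-\tau N\lambda_*]\big),\quad
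\mathfrak m_3=\sum_la_l[x_l'']-dx
\]
on $[0,1]$ have total mass zero. Set $z(t,x)=-\mathfrak m_j([0,x])/|I_j|$ for
$t\in I_j$, and $z=0$ at all other times. Then $V(z)\le\bar V$, and the last term
of~\eqref{eq:formula} equals
$\sum_j|I_j|^{-1}\int_{I_j}\int h_u\,d\mathfrak m_j\,dt$. By
Lemma~\ref{le:impulse}, the Lebesgue part of $\mathfrak m_3$ cancels
$\int_0^1h_u(T,x)dx$ up to $2\delta_1$. By
\eqref{eq:read1}--\eqref{eq:read3}, the Dirac masses produce the last three terms
of~\eqref{eq:tilde}. Hence $\hat J-\tilde\Phi$ is constant on $\cB_{\rho+1}$ up
to $\cO(\delta_1)\bar V$. Taking $\delta_1$ equal to a small multiple of
$\delta_0/\bar V$ proves~(i).

\emph{Step 4: cost.} In case~(ii), we have $n_d=\cO(N^2)$, and both Vandermonde
matrices have integer entries of polynomial bit size. Thus $\eta$, $\bar a$, the
$a_l$, the enlarged $\rho$ and $\delta_1$ are computable in polynomial time.
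There is one trap and no transfer, hence six stages in all. Each of their
parameters, or its inverse, can be taken to be a fixed polynomial in quantities
already chosen, so its bit size is polynomial.

Only the differences of the $b_i$ matter in a mixing stage. They are explicit,
because $c_i=c-\cI y_0(x_i)$ in~\eqref{eq:read1} by Lemma~\ref{le:trap}. Finally,
we replace $\log\varpi_j$ and $\log\eta$ by rational numbers within
$\delta_1/((N+n_d)4\varpi_{N-1})$. This keeps the nodes of the second mixing
stage at distance at least $\tau/\varpi_{N-1}$ from each other, and adds
$\cO(\delta_1)$ to the errors in~\eqref{eq:read2} and~\eqref{eq:read3}.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{th:univ}
Fix $\nu,\omega,T>0$ and $y_0\in L^2(0,1)$. Let $e_1,\dots,e_n\in\cU$, let
$k\ge1$ be an integer, and let $\Gamma,\rho,\delta>0$. There is a piecewise
constant source term $f$ with the following property. For every
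$F\in C^{k+1}(\R^n)$ whose derivatives of order $0$ to $k+1$ are bounded by
$\Gamma$, there is a piecewise affine desired state $z$ for which $\hat J$ is a
$(k,\rho,\delta)$-copy of
\[
\Phi(u)=\frac\omega2\|u\|^2+F\big(\ip{e_1}u,\dots,\ip{e_n}u\big).
\]
\end{theorem}

\begin{proof}
By scaling, we may assume $\nu=\frac12$. Divide $Q$ into $m\times m$ equal cells.
Number them one spatial column after the other, from left to right, and by
increasing time within a column. Let $N=m^2+1$. For $1\le i\le N$, the union of
the first $i-1$ cells has the form $\{x<\gamma_i^0(t)\}$ for a step function
$\gamma_i^0$. For $\varsigma\in(0,1)$, the functions
$\gamma_i=(1-\varsigma)\gamma_i^0+\varsigma(i-\frac12)/N$ are tracks. Let $E$ be
the span of the functions $\xi_{i+1}-\xi_i$, and $\Pi$ the orthogonal projector
onto $E$.

As $\varsigma\to0$, the functions $\xi_{i+1}-\xi_i$ tend to the indicators of the
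cells, and $g$ tends to a function bounded by $2/m$. Given $\delta_1\in(0,1)$, we
can thus choose $m$, and then $\varsigma$, so that $\|g\|\le\delta_1$ and
$\|e_j-\tilde e_j\|\le\delta_1$ for some $\tilde e_j\in E$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$, and set
\[
\tilde F(u)=\chi(\|\Pi u\|/\rho)\,F\big(\ip{\tilde e_1}u,\dots,\ip{\tilde e_n}u\big).
\]
For $\rho\ge1$, the gradient of
$\Phi-\frac\omega2\|\cdot\|^2-\ip g\cdot-\tilde F$ is bounded on $\cU$ by a
constant $C$ that depends only on $\Gamma$, $n$ and the norms $\|e_j\|$. We first
increase $\rho$ so that $C\le\delta\rho/8$. We then take $\delta_1$ so small that
this function and its derivatives up to order $k$ are bounded by $\delta/8$ on
$\cB_\rho$. Both choices are uniform in $F$.

The functions $\xi_{i+1}-\xi_i$ are indicators of disjoint sets of positive
measure. Hence $p(u)$ depends only on $\Pi u$, and $p$ is a diffeomorphism from
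$E$ onto the open simplex. We can thus write $\tilde F=\Psi\circ p$, where $\Psi$
is supported in a fixed compact subset of the open simplex. As $F$ varies, the
functions $\Psi$ form a bounded set in $C^{k+1}$ of the closed simplex, which is
relatively compact in $C^k$. Since polynomials are dense in $C^k$, a finite set
of polynomials contains, for each $F$, some $P$ such that $\tilde F-P(p)$ and its
derivatives up to order $k$ are bounded by $\delta/8$ on $\cU$. We conclude by
applying Proposition~\ref{pr:real}(i) to this finite set, with $\mu=0$ and
accuracy $\delta/2$.
\end{proof}

This leads to a complete description of the limits of tracking terms.

\begin{corollary}
\label{co:closure}
A function $\Psi:\cB_\rho\to\R$ is a uniform limit of functions of the form
$u\mapsto\frac12\|y(u)-z\|^2-C$, with $f,z\in\cU$ and $C\in\R$, if and only if it
is weakly continuous.
\end{corollary}

\begin{proof}
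The ball is compact and metrizable for the weak topology. Each tracking term is
weakly continuous on it, and so is any uniform limit of such terms. Conversely,
by the Stone-Weierstrass theorem, a weakly continuous function is a uniform limit
of polynomials in finitely many variables $\ip{e_j}u$. After a cutoff outside a
bounded set, Theorem~\ref{th:univ} applies to these polynomials.
\end{proof}

The constant $C$ cannot be dropped, even for $\Psi\ge0$. Indeed, if
$u\le u'\le u''$, the comparison principle orders the three states, so the
tracking term at $u'$ is at most the sum of its values at $u$ and $u''$.

\subsection{Evaluation complexity}
\label{subsec:oracle}

In Theorem~\ref{th:univ}, the source term does not depend on $F$. Neither do the
state $y(u)$ and the Jacobian $\hat G(u)$. This allows us to give them to the
algorithm for free.

\begin{assumption}
\label{as:oracle}
The algorithm, which may be randomized, knows $\nu,\omega,T,y_0$ and $f$. It
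accesses $z$ only through queries $u\in\cB_\rho$. A query returns
$\hat J(u)-\hat J(0)$ and the derivatives of $\hat J$ at $u$ up to order $k$,
each with an error of norm at most $\delta$.
\end{assumption}

Here $\rho$, $k$ and $\delta>0$ are arbitrary, but fixed in advance. Some error
is necessary for a lower bound, since one exact gradient reveals $z$ through the
adjoint equation. The gradient and Gauss-Newton methods of~\cite{OnwuntaRoyer},
run with such evaluations, fit this model. Their steps are bounded by a fixed
multiple of the gradient norm, so a given number of iterations remains in a ball
that can be specified beforehand.

We use the following result of Carmon et al.~\cite[Theorem~2 and its
proof]{CDHS}. For every integer $q\ge1$, there is $c_q>0$ such that, for all
$\Delta',L',\epsilon'>0$, there exist $n$ and $\phi\in C^\infty(\R^n)$ with
$\phi(0)-\inf\phi\le\Delta'$, $\|D^{q+1}\phi\|\le L'$ and the following property.
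For every randomized algorithm with access to all derivatives, there is an
orthogonal matrix $U$ such that, with probability at least $\frac12$, all its
queries to $\phi(U\cdot)$ of index less than
$c_q\Delta'(L')^{1/q}(\epsilon')^{-(q+1)/q}$ have a gradient norm larger than
$\epsilon'$.

\begin{theorem}
\label{th:oracle}
For every integer $q\ge1$, there are $c,C>0$ depending only on $q$ such that the
following holds. Let $L\ge C\omega$, $k\ge q+1$ and
$\Delta,\epsilon,\rho,\delta>0$. There is a source term $f$ such that, for every
algorithm satisfying Assumption~\ref{as:oracle}, there are a desired state $z$
and admissible answers for which:
\begin{enumerate}[(i)]
\item $\hat J(0)-\inf\hat J\le\Delta$, and $D^q\hat J$ is $L$-Lipschitz on a ball
that contains $\cB_\rho$ and $\{u:\hat J(u)\le\hat J(0)\}$;
\item with probability at least $\frac12$, every query $u$ of index less than
$c\,\Delta L^{1/q}\epsilon^{-(q+1)/q}$ satisfies $\|\nabla\hat J(u)\|>\epsilon$.
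\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\delta\le\min\{\epsilon,\Delta/2,L/2,\omega/4\}$. Take $\phi$ as
above, with $\Delta'=\Delta/2$, $L'=L/C$, $\epsilon'=2\epsilon$ and
$\inf\phi=0$. Fix orthonormal $e_1,\dots,e_n\in\cU$, and decompose
$u=\sum_ja_je_j+u^\perp$. With $\chi$ as in the proof of Theorem~\ref{th:univ},
set
\[
F_U(a)=\chi(|a|/\rho_1)\Big(\phi(Ua)-\frac\omega2|a|^2\Big),\qquad
\Phi_U(u)=\frac\omega2\|u\|^2+F_U(a)\ \ge0.
\]
For $\rho_1>\rho$ large enough, Taylor's formula bounds the $j$th derivative of
$\phi-\frac\omega2|\cdot|^2$ on $\{|a|\le2\rho_1\}$ by
$C'(L'+\omega)\rho_1^{q+1-j}$ for $j\le q+1$, with $C'=C'(q)$. By Leibniz' rule,
$\|D^{q+1}\Phi_U\|\le L/2$ on $\cU$ once $C$ is large enough.

The derivatives of $F_U$ up to order $k+1$ are bounded by some $\Gamma$ that does
not depend on $U$. Choose $\rho_2\ge\max\{1,\rho\}$ such that
$\omega\rho_2/2>2\Gamma+\delta$. Theorem~\ref{th:univ} provides a single $f$, and
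for each $U$ a desired state, such that $\hat J$ is a $(k,\rho_2,\delta)$-copy of
$\Phi_U$. We have $\hat J>\hat J(0)$ on the sphere of radius $\rho_2$. Outside
it,
\[
\ip{\nabla\hat J(u)}u\ge\omega\|u\|^2-\Gamma\|u\|-\delta(1+\|u\|)\|u\|>0.
\]
The sublevel set therefore lies in $\cB_{\rho_2}$. On this ball,
$\|D^{q+1}\hat J\|\le L$ and $\hat J-\hat J(0)\ge-\phi(0)-\delta\ge-\Delta$. This
proves~(i).

We answer each query with $\Phi_U(u)-\Phi_U(0)$ and the derivatives of $\Phi_U$,
which is admissible. On $\cB_\rho$, we have
$\Phi_U(u)=\phi(Ua)+\frac\omega2\|u^\perp\|^2$. Since $f$ does not depend on $U$,
the components $a$ of the queries are generated by an algorithm that has access
to $\phi(U\cdot)$ only. We choose $U$ for this algorithm, and conclude from
$\|\nabla\hat J(u)\|\ge|\nabla\phi(Ua)|-\delta$.
\end{proof}

These bounds have the same order as the upper bounds for gradient descent
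($q=1$), cubic regularization ($q=2$) and their higher-order
analogues~\cite{Birgin,CGTbook}. They concern the unscaled gradient, because our
construction does not control the size of the residual. The next result concerns
the test~\eqref{eq:test} itself.

\subsection{Computational complexity}
\label{subsec:cls}

Finally, we remove every restriction on how the data are used. The class
$\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the search for approximate
Karush-Kuhn-Tucker points of general smooth functions, and its complete problems
are not believed to be solvable in polynomial time~\cite{FGHS22}. Building
on~\cite{FGHS24}, Ghosh and Hollender~\cite[Theorem~3]{GhoshHollender} proved
that the following problem is CLS-complete. Given a symmetric rational matrix
$A\in\R^{N\times N}$ and $\varepsilon>0$ in binary, find $p'$ in the unit simplex
such that, for some $\lambda\in\R$,
\begin{equation}
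\label{eq:kkt}
(Ap')_i\ge\lambda-\varepsilon\ \mbox{ for all } i,\qquad
(Ap')_i\le\lambda+\varepsilon\ \mbox{ if } p_i'>0.
\end{equation}

\begin{theorem}
\label{th:cls}
Fix rational $\nu,\omega,T,\epsR>0$ and a rational step function $y_0$. The
following problem is CLS-hard: given rational piecewise affine $f$ and $z$ and a
rational $\epsg>0$, all in binary, find a rational piecewise affine control that
satisfies~\eqref{eq:test}. This holds even for instances that have a solution of
polynomial bit size.
\end{theorem}

\begin{proof}
By scaling, we may assume $\nu=\frac12$, $|A_{ij}|\le1$ and $\varepsilon\le1$.
Let $\kappa=24N/\varepsilon^2$, and let $\mu$ be an integer of polynomial size
such that
\begin{equation}
\label{eq:mu}
\mu\ge2+\frac{4\omega N}T\log(2N+4\kappa).
\end{equation}
We use the tracks $\gamma_i\equiv(i-\frac12)/N$ and the function
$\Phi=\Phi_{\mu,P}$ with $P(p)=\frac12\mu\kappa\,p^\T Ap$. Set
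$\zeta_i=(Ap)_i-p^\T Ap\in[-2,2]$. The derivative of the last two terms
of~\eqref{eq:model} with respect to $\theta_i$ is
$\mu(p_i(N+\kappa\zeta_i)-1)$. Hence
\[
\|\nabla\Phi(u)-\omega u\|\le\Gamma_1:=\sqrt T(1+2\mu N+2\mu\kappa).
\]
Choose rational numbers $\rho\ge1+2\Gamma_1/\omega+\epsR/\sqrt\omega$ and
$\delta\in(0,1)$ of polynomial bit size such that
$11\delta(1+\rho)\le\min\{\omega/2,\sqrt{T/(2N)}\}$.
Proposition~\ref{pr:real}(ii) computes $f$ and $z$ for which $\hat J$ is a
$(1,\rho,\delta)$-copy of $\Phi$.

\emph{Step 1: the stopping test.} In that construction, $z=x/|I_3|$ on
$I_3\times(0,\frac12)$, so that $\|z\|^2\ge1/(24|I_3|)$. The pause $I_3$ can be
shortened without changing the final bound $Y$. We may thus assume
$\|z\|\ge\max\{4\epsR,\,2\sqrt T\,Y,\,T+\sqrt\omega\}$. By~\eqref{eq:energy},
\[
\|\hat R(u)\|\ge\|z\|/2\ \mbox{ on }\cB_\rho,\qquad
\sqrt\omega\|u\|\le\|\hat R(u)\|\le2\|z\|(1+\|u\|)\ \mbox{ on }\cU.
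\]
In particular, the first alternative in~\eqref{eq:test} never holds. We choose a
rational $\epsg$ with $4\delta\le\epsg\|z\|\le5\delta$. If $u$
satisfies~\eqref{eq:test}, then $\|\nabla\Phi(u)\|\le11\delta(1+\|u\|)$. This
implies $\omega\|u\|-\Gamma_1\le\frac\omega2(1+\|u\|)$. Hence $\|u\|\le\rho$, and
\begin{equation}
\label{eq:smallgrad}
\|\nabla\Phi(u)\|\le\sqrt{T/(2N)}.
\end{equation}

Conversely, every $u\in\cB_\rho$ with $\|\nabla\Phi(u)\|\le\delta$
satisfies~\eqref{eq:test}. Let $s_i=\xi_{i+1}-\xi_i$. The function $\Phi$ has a
minimizer in $-g/\omega+\mathrm{span}\{s_i\}$, of norm at most
$\Gamma_1/\omega$. Its Hessian is bounded by a polynomial in $N$, $\mu$ and
$\kappa$. Rounding the coefficients of this minimizer therefore gives a solution
of polynomial bit size.

\emph{Step 2: decoding.} Let $u$ satisfy~\eqref{eq:smallgrad}. The $s_i$ are
indicators of disjoint strips of area $T/N$. On the $i$th strip, which is
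centered at $i/N$, we have $g=i/N-x$, so that $\ip g{s_i}=0$. Set $s_0=s_N=0$ and
$v_i=\frac NT(s_i-s_{i-1})$, so that $\|v_i\|^2\le2N/T$. Adding $v_i$ to $u$
increases $\theta_i$ by one, up to a shift common to all the $\theta_j$.
Therefore $|\ip{\nabla\Phi(u)}{v_i}|\le1$ reads
\begin{equation}
\label{eq:stat}
\Big|\frac{\omega N}T\sum_{j:\,|j-i|=1}\log\frac{p_i}{p_j}
+\mu\big(p_i(N+\kappa\zeta_i)-1\big)\Big|\le1,\qquad 1\le i\le N.
\end{equation}
At an index that minimizes $p_i$, the sum is nonpositive. It follows that
$\min_ip_i\ge1/(2N+4\kappa)$. Inserting this bound in~\eqref{eq:stat} and
using~\eqref{eq:mu}, we obtain
\[
\tfrac12\le p_i(N+\kappa\zeta_i)\le\tfrac32\qquad\mbox{for all } i.
\]
Thus $\zeta_i\ge-N/\kappa\ge-\varepsilon/2$ for all $i$. Moreover,
$\zeta_i\le\varepsilon/2$ whenever $p_i>\beta:=\varepsilon/(8N)$.

The differences $\theta_i-\theta_j$ are rational and bounded by
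$\log(2N+4\kappa)$. We can therefore compute rational numbers in
$[p_i-2\beta,p_i-\beta]$ in polynomial time. Taking positive parts and
normalizing gives a point $p'$ of the simplex such that
$\|p'-p\|_1\le4N\beta=\varepsilon/2$, and such that $p_i'>0$ implies $p_i>\beta$.
This point satisfies~\eqref{eq:kkt} with $\lambda=p^\T Ap$.
\end{proof}

The decoding only uses the integrals of $u$ over $N-1$ strips, so the output
format plays no real role. The difficulty does not come from simulating the PDE
either. On these instances, the explicit function~\eqref{eq:model} already gives
$\nabla\hat J$ to the accuracy required by the test.

\section{Illustration}
\label{sec:illus}

\subsection{The standard benchmark}

The experiments of~\cite{OnwuntaRoyer} discretize~\eqref{eq:pb} with $T=1$,
$\omega=0.05$, $f=0$ and $z=y_0$ equal to the indicator function of
$(0,\frac12)$. Here $V(z)=2$. For the continuous problem,
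Theorem~\ref{th:upper} gives the global Lipschitz constant $L=0.05+1/(4\nu)$,
that is, $L=2.55$ for $\nu=0.1$ and $L=25.05$ for $\nu=0.01$. This is consistent
with the moderate growth in cost reported between these two viscosities.

By Lemma~\ref{le:formula}, the third derivative of $\hat J$ is also bounded in
terms of $\nu$, $T$ and $V(z)$. Cubic regularization thus needs
$\cO(\epsilon^{-3/2})$ evaluations as long as $V(z)$ stays bounded. The growth of
the data as $\epsilon\to0$ is therefore unavoidable in Theorem~\ref{th:oracle}
for $q=1$.

\subsection{Imitating other problems}

Consider any tracking problem with controls in a separable Hilbert space and a
control-to-state map that turns weak convergence into strong convergence. This
covers the usual semilinear elliptic and parabolic problems. Identify its control
space with a closed subspace of $\cU$, and compose its tracking term with the
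orthogonal projector. By Corollary~\ref{co:closure}, problem~\eqref{eq:pb}
reproduces this term on any ball and to any accuracy, up to a constant.

Similarly, let $\phi\in C^\infty(\R^n)$ be equal to $\frac\omega2|a|^2$ outside a
compact set, with nondegenerate stationary points. Take a $(2,\rho,\delta)$-copy
of $\phi(a)+\frac\omega2\|u^\perp\|^2$, with $\rho$ large and $\delta$ small. The
global condition in Definition~\ref{de:copy} confines the stationary points of
$\hat J$ to small neighborhoods of those of $\phi$. By the inverse function
theorem, each neighborhood contains exactly one, with the same Morse index.

\section{Conclusion}
\label{sec:conc}

We have shown that the distributed control of Burgers' equation is a universal
problem of smooth nonconvex optimization, even when its physical parameters are
fixed. The generic evaluation bounds remain sharp on it, and its approximate
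stationary points are CLS-hard to compute. A PDE constraint and a least-squares
objective thus bring no worst-case advantage of this kind by themselves. Better
guarantees must rest on quantitative properties of the data, such as the
variation of the desired state.

Our results concern the continuous problem and use data of large norm. The
numbers in Theorem~\ref{th:cls} have polynomial bit size but exponential
magnitude, and the residuals are large. In particular, we have not shown that the
rate $\log(\epsR^{-1})\epsg^{-2}$ for the scaled test is attained on Burgers'
equation. Deciding this question, and establishing universality for equations
that have no Cole-Hopf transformation, are natural next steps.

\end{document}
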